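# On the Minimax Cost of Parameter-Space Outliers in Generalized Linear Models with Finitely Many Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of an $s$-sparse parameter $\theta\in\mathbb R^p$ in a generalized linear model when $k\le n/5$ of the $n$ natural parameters are shifted by gross errors. We assume that the response takes finitely many values (at least three), the covariates are standard Gaussian, the shifts do not depend on the covariates, and $\|\theta\|_2$ lies in a fixed compact interval of positive numbers. Yang, Tewari and Ravikumar gave an error bound for shifts of bounded total energy, with an extra factor $n^{c/\sqrt{\log n}}$. We allow shifts of any size and obtain the $\ell_2$ error
$$\sqrt{s\log(ep/s)/n}+n^{-1/2}\exp\big(C\sqrt{\log(2+k^2/n)}\big).$$
The second term cannot be dropped. For almost every response set $\{0<a_1<a_2\}$ there is a *sharp threshold* at $\|\theta\|_2^2=\pi/(a_2\min(a_1,a_2-a_1))$. Above it, the uncorrupted rate is attainable. Below it, the second term is necessary, up to the constant in the exponent. For almost every set of four or more response values, the term is necessary at every signal strength, provided the square root in its exponent is replaced by any smaller power.

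## 1 Introduction

A gross error in a generalized linear model (GLM) can act on the response or on the natural parameter. Yang *et al.* [2013] drew this distinction and analyzed an estimator for each case. For errors in the parameter space, their bound is
$$\big(\sqrt{s\log p}+\sqrt{k\log n}\big)\,n^{-1/2+c/\sqrt{\log n}},$$
and it requires the vector of shifts to have bounded $\ell_2$ norm. One might hope that, for estimating the regression parameter, the norm restriction, the term $\sqrt{k\log n}$ and the factor $n^{c/\sqrt{\log n}}$ can all be removed. We show that for non-binary GLMs with finitely many responses the first two can be removed, but that a factor of the third kind is then unavoidable in general.

**Existing Research: Robust Regression.** For adversarial corruptions, the known bounds contain a term depending on the outlier fraction, both in the linear model [Dalalyan and Thompson, 2019] and in GLMs [Prasad *et al.*, 2020; Awasthi *et al.*, 2022]. Clean covariates restore consistency in the linear model [Diakonikolas *et al.*, 2026]. If the outliers are also independent of the covariates, the linear model retains its uncorrupted rate [d'Orsi *et al.*, 2021]. Diakonikolas *et al.* [2023] treat GLMs with such errors added to the output. None of these works determines the cost of errors in the parameter space.

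**Existing Research: Semiparametric Mixtures.** Shifted natural parameters behave like a random intercept with an unknown law. Ishwaran [1999] showed that root-$n$ estimation fails in many mixtures of exponential families. Kotekal and Gao [2024] found sharp logarithmic rates for Gaussian data with sparse mean shifts. Root-$n$ estimation can be possible when some moment condition eliminates the mixing law [Bonhomme, 2012]. In our problem such conditions always exist. What matters is whether they have finite variance, and this depends on the arithmetic of the response values.

We work with standard Gaussian covariates, at most $n/5$ shifts fixed independently of the covariates, and a signal strength bounded above and away from zero. Our contributions are the following.

1. For every GLM with finitely many responses, at least three, we give an estimator that tolerates shifts of any size (Theorem 1).
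2. For three responses satisfying a Diophantine condition, we find the exact signal strength at which the uncorrupted rate is lost. Below it, we match Theorem 1 up to constants, including the one in the exponent (Theorems 2 and 3).
3. For four or more responses satisfying the same condition, we give a nearly matching lower bound at every signal strength (Theorem 3).

## 2 Problem Statement and Setup

Fix $m\ge2$, response values $0=a_0<a_1<\dots<a_m$, and positive weights $h_0=1,h_1,\dots,h_m$. Put
$$Z(\eta)=\sum_{j=0}^m h_je^{a_j\eta},\qquad q_j(\eta)=h_je^{a_j\eta}/Z(\eta).$$
We observe $n$ independent pairs with
$$x_i\sim N(0,I_p),\qquad \mathbb P(y_i=a_j\mid x_i)=q_j(\langle\theta,x_i\rangle+u_i).\tag{1}$$
The vector $u$ is deterministic and unknown. This is the parameter-space model of Yang *et al.* [2013], with normalization function $\log Z$ and $u=\sqrt n\,e^\star$.

**Examples.** Binomial regression with $m$ trials has $a_j=j$. Other values of $a_j$ give ordinal models with unequally spaced scores. Our running example is $\{0,1,\sqrt2\}$, with any weights.

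**Assumption 1.** *$\|\theta\|_0\le s$, $r_0\le\|\theta\|_2\le r_1$ and $\|u\|_0\le k$. Here $0<r_0<r_1$ are fixed, $n$ is even, $k\le n/5$, $2\le s\le p$ and $s\log(ep/s)\le n$.*

With the supremum taken over this class, define
$$\mathcal M=\inf_{\widehat\theta}\sup_{\theta,u}\mathbb E\|\widehat\theta-\theta\|_2,\qquad \tau=\sqrt{\frac{s\log(ep/s)}n},\qquad \ell=\log\Big(2+\frac{k^2}n\Big).$$
Positive constants $c,C$ may change between occurrences, but never depend on $(n,p,s,k)$.

Already with $u=0$ we have
$$\mathcal M\ge c\tau.\tag{2}$$
Indeed, $(\log Z)''$ is bounded, so the Kullback–Leibler divergence is at most $Cn\|\theta-\theta'\|_2^2$. Fix $\theta_1=(r_0+r_1)/2$ and apply the usual sparse packing argument [Raskutti *et al.*, 2011] to the other coordinates.

**Laplace transforms.** Write $a,h,q$ for the vectors with coordinates $j=1,\dots,m$, and let
$$K(z)=\int_{\mathbb R}e^{-z\eta}q(\eta)\,d\eta,\qquad 0<\operatorname{Re}z<a_1.$$
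For $\alpha\in\mathbb N_0^m\setminus\{0\}$ put
$$\lambda_\alpha=\langle\alpha,a\rangle,\qquad A_\alpha=(-1)^{\|\alpha\|_1-1}(\|\alpha\|_1-1)!\,h^\alpha/\alpha!.$$
Let $\mathcal P$ consist of the $\lambda_\alpha$ and all nonnegative integer combinations of the negative numbers $a_j-a_m$, $0\le j<m$.

**Lemma 1.** *$K$ extends meromorphically to $\mathbb C$, with at most simple poles, all in $\mathcal P$. Moreover,*
$$|K(z)|\le Ce^{C|\operatorname{Re}z|}\big(1+\operatorname{dist}(z,\mathcal P)^{-1}\big).$$

*Proof.* Suppose $\sum_{j\ge1}h_je^{-a_jL}<1$. For $\operatorname{Re}\eta\le-L$ we have the absolutely convergent expansions $\log Z=\sum A_\alpha e^{\lambda_\alpha\eta}$ and $q=\sum A_\alpha\alpha\, e^{\lambda_\alpha\eta}$. Hence
$$K(z)=\sum_\alpha A_\alpha\alpha\,\frac{e^{(z-\lambda_\alpha)L}}{\lambda_\alpha-z}+\int_{-L}^\infty e^{-z\eta}q(\eta)\,d\eta,\qquad \operatorname{Re}z>0.\tag{3}$$
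For large $L$, dividing the numerator and denominator of $q$ by $e^{a_m\eta}$ gives a similar expansion on $\operatorname{Re}\eta\ge L$. Its exponents are the nonpositive points of $\mathcal P$. Integrating it term by term completes the proof. ∎

These expansions also show that, for large $L$, $q$ is holomorphic and bounded on $|\operatorname{Re}\eta|\ge L$, and that $q'$ decays exponentially in $|\operatorname{Re}\eta|$ there.

We use two standard facts about a function $f$ holomorphic on a closed disc. The first is the two-constants theorem. The second follows from Jensen's formula and Harnack's inequality (see Levin [1996]).

**(F1)** Suppose $|f|\le B$ on the disc, and $|f|\le b\le B$ on a segment in the concentric disc of half the radius. If the segment's length is a fixed fraction of the radius, then $|f|\le b^cB^{1-c}$ on the smaller disc.

**(F2)** Suppose $|f|\le1$ on $|z-z_1|\le7\varrho$, and $|f|\ge e^{-N}$ somewhere in $|z-z_1|\le\varrho$, where $N\ge1$. Then $f$ has at most $CN$ zeros in $|z-z_1|\le2\varrho$. At points of $|z-z_1|\le\varrho$ whose distance from these zeros is at least $b\in(0,\varrho]$, we have $|f|\ge(b/C\varrho)^{CN}$.

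## 3 Estimation under gross errors of arbitrary size

We estimate the direction and the length of $\theta$ separately.

For the direction we follow Brillinger [1983] and Plan *et al.* [2017]. Form $\frac2n\sum_{i\le n/2}y_ix_i$, keep its $s$ largest coordinates in absolute value, and normalize to a unit vector $\widehat\vartheta$ (chosen arbitrarily if the sum is zero). Put $t_i=\langle\widehat\vartheta,x_i\rangle$ for $i>n/2$.

For the length we use the cross-relation idea from blind channel identification [Xu *et al.*, 1995]. Let $Q_j^r(t)=q_j(rt)$. The kernel
$$d_{r,\tilde r}=(Q_2^r)'*Q_1^{\tilde r}-(Q_1^r)'*Q_2^{\tilde r}=(Q_2^r-Q_2^{\tilde r})*(Q_1^{\tilde r})'-(Q_1^r-Q_1^{\tilde r})*(Q_2^{\tilde r})'\tag{4}$$
vanishes when $r=\tilde r$, and so does its convolution with any law of shifts. Given a window $w$, put $\psi_1^r=w*(Q_2^r)'$ and $\psi_2^r=-w*(Q_1^r)'$. With $\varphi$ the standard normal density, define
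$$S_r(v)=\frac2n\sum_{i>n/2}\sum_{j=1}^2\big(\mathbf 1\{y_i=a_j\}-Q_j^r(t_i)\big)\frac{\psi_j^r(v-t_i)}{\varphi(t_i)}\mathbf 1\{|t_i|\le T\}.\tag{5}$$

We take the oscillating windows $w(t)=e^{-4t^2+i\xi t}$ and set
$$\|S_r\|^2=\int_{20T}^{60T}\!\int_{-V}^V|S_r(v)|^2\,dv\,d\xi,\qquad V=C_1\sqrt T,\qquad T=C_2\sqrt{\log\Big(2+\frac k{n\tau}\Big)}.$$
First $C_1$ and then $C_2$ are chosen large. In particular, $V\le T/2$. Fix a compact interval $J\subset(0,\infty)$ containing $[r_0,r_1]$ in its interior. The estimator is
$$\widehat\theta=\widehat r\,\widehat\vartheta,\qquad \widehat r\in\operatorname*{argmin}_{r\in J}\|S_r\|.$$

### 3.1 $\ell_2$ Error Bound

**Theorem 1.** *In model (1) with $m\ge2$, under Assumption 1,*
$$\mathbb E\|\widehat\theta-\theta\|_2\le C\big(\tau+n^{-1/2}e^{C\sqrt\ell}\big).$$

**Remarks.** For $k=n/5$ the second term is $n^{-1/2+O(1/\sqrt{\log n})}$. The bound of Yang *et al.* [2013] does not tend to zero in that regime. Their result does, however, cover more GLMs, general covariances, and the estimation of $e^\star$.

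### 3.2 Proof of Theorem 1

The first lemma shows that frequencies of order $T$ carry a signal of size at least $e^{-CT}$. The second shows that at these frequencies the truncation in (5) costs only $e^{-cT^2}$.

**Lemma 2.** *For $r,\tilde r\in J$ and $T\ge C$, the Fourier transform of (4) satisfies*
$$\int_{30T}^{50T}|\widehat d_{r,\tilde r}(\omega)|^2\,d\omega\ge(r-\tilde r)^2e^{-CT}.$$

*Proof.* Let $f$ be a nonzero complex combination of $q_1,q_2$, with transform $K_f$. We claim that $f$ has a pole. Otherwise it would be entire of finite order and bounded outside a vertical strip. By Phragmén–Lindelöf it would be constant, contradicting $f(-\infty)=0$.

The numerator and denominator of $f$ are locally uniform limits of their translates by a common sequence $-ib_l$, $b_l\to\infty$, by Dirichlet's approximation theorem. So $f$ has poles in the lower half-plane.

Shift the integral defining $K_f$ to a line $\operatorname{Im}\eta=-M$ free of zeros of $Z$, and continue the new integral as in Lemma 1. For $\operatorname{Im}z\ge1$ this gives
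$$K_f(z)=\sum_{Z(\zeta)=0,\ -M<\operatorname{Im}\zeta<0}P_\zeta(z)e^{-z\zeta}+O_M\big(e^{L|\operatorname{Re}z|-M\operatorname{Im}z}\big).$$
Here $P_\zeta$ is a polynomial, nonzero exactly when $\zeta$ is a pole of $f$, and $L$ does not depend on $M$.

Fix $\phi$ within $1/10$ of $\pi/2$ so that the numbers $\operatorname{Re}(\zeta e^{i\phi})$ are distinct. The zeros of $Z$ lie in a vertical strip. Taking $M$ large, we find that within distance one of the ray $\arg z=\phi$ a single term dominates:
$$K_f(z)=P_\zeta(z)e^{-z\zeta}\big(1+O(e^{-c|z|})\big).$$

By elimination, choose a basis $f,g$ of the span of $q_1,q_2$ whose leading pairs $(\zeta,\deg P_\zeta)$ differ. Differentiating the asymptotics shows that, for large $t$,
$$t\frac d{dt}\log\big|(K_f/K_g)(te^{i\phi})\big|$$
has constant sign and modulus at least $1/2$.

The Laplace transform of (4) is
$$\frac z{r\tilde r}\big[K_2(z/r)K_1(z/\tilde r)-K_1(z/r)K_2(z/\tilde r)\big].$$
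Passing to the basis $f,g$ multiplies this by a nonzero constant. Its modulus at $z=40Te^{i\phi}$ is therefore at least $|r-\tilde r|e^{-CT}$. By Lemma 1 and Cauchy's estimate, it is at most $|r-\tilde r|e^{CT}$ on $|z-40iT|\le20T$.

By (F1), the modulus is at least $|r-\tilde r|e^{-CT}$ somewhere on $[30iT,50iT]$. Cauchy's estimate preserves half this value on an interval of length $e^{-CT}$. ∎

**Lemma 3.** *Let $g$ be holomorphic on $|\operatorname{Re}t|\ge C$, with $|g(t)|\le C(1+|t|)e^{-c|\operatorname{Re}t|}$ there and on $\mathbb R$. Let $w_\gamma(t)=e^{-\gamma t^2+i\xi t}$, where $\gamma\in\{4,8\}$, $\xi\ge20T$ and $T\ge1$. Then, for real $t$,*
$$|w_\gamma*g(t)|\le Ce^{-t^2}+Ce^{-4T^2-c|t|}.$$

*Proof.* We may assume $|t|$ is large. In $\int w_\gamma(z)g(t-z)\,dz$, replace $[-|t|/2,|t|/2]$ by the other three sides of the rectangle above it of height $b=\min(|t|,T)$. For $0\le\operatorname{Im}z\le T$,
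$$|w_\gamma(z)|\le e^{-4(\operatorname{Re}z)^2-12T\operatorname{Im}z}.$$
The vertical sides and the rest of the real line contribute $Ce^{-t^2}$. The top contributes $Ce^{-12Tb-c|t|}$. ∎

*Proof of Theorem 1.* **Direction.** Stein's identity gives
$$\mathbb E[y_ix_i]=\theta\,\mathbb E(\log Z)''(\langle\theta,x_i\rangle+u_i).$$
These scalar multipliers are positive and bounded, and they are at least $c$ when $u_i=0$. At least $3/5$ of each half of the sample has $u_i=0$.

The thresholding error is at most twice the largest norm of $2s$ coordinates of the centered average. The summands are sub-Gaussian, so a union bound gives $\mathbb E\chi^2\le C\tau^2$, where $\chi=\|\widehat\vartheta-\theta/\|\theta\|_2\|_2$.

Thus $\mathbb P(\chi>c/T)\le CT^2\tau^2\le C\tau$. Since $\widehat\theta$ is bounded, we may condition on the first half of the sample and assume $\chi\le c/T$. Then $\tilde r=\langle\theta,\widehat\vartheta\rangle\in J$. Also $\langle\theta,x_i\rangle/\tilde r-t_i$ is independent of $t_i$ and has law $N_\sigma=N(0,\sigma^2)$, with $\sigma\le C\chi\le1/T$.

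**Signal.** Let $G$ be the empirical law of $-u_i/\tilde r$, $i>n/2$. The average conditional probability of $y_i=a_j$ given $t_i=t$ is $Q_j^{\tilde r}*N_\sigma*G(t)$. Without truncation, (5) would therefore have mean $H*G$, where $H=w*d_{r,\tilde r}*N_\sigma$.

Write $\|\cdot\|_{\rm all}$ and $\|\cdot\|_{\rm out}$ for our norm with $v$ ranging over $\mathbb R$ and over $|v|>V$. Since $G(\{0\})\ge3/5$,
$$\|H*G\|\ge\tfrac15\|H\|_{\rm all}-\|H\|_{\rm out}.\tag{6}$$
Plancherel's identity, Lemma 2 and $\sigma T\le1$ give $\|H\|_{\rm all}\ge|r-\tilde r|e^{-CT}$.

The window $w$ is a constant multiple of $w_8*w_8$. Apply Lemma 3 to $(Q_j^r-Q_j^{\tilde r})/(r-\tilde r)$ and $(Q_j^{\tilde r})'$ in the last expression of (4). This gives
$$\|H\|_{\rm out}\le C\sqrt T\,|r-\tilde r|\,(e^{-cV^2}+e^{-4T^2}).$$
For large $C_1,C_2$, we conclude that $\|H*G\|\ge|r-\tilde r|e^{-CT}$.

**Bias.** We have
$$\sup_t|Q_j^{\tilde r}*N_\sigma*G-Q_j^r|\le C(k/n+\sigma+|r-\tilde r|).$$
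If $|t|>T$ and $|v|\le V$, then $|v-t|>T/2$. Hence Lemma 3 gives
$$\|\mathbb ES_r-H*G\|\le CTe^{-T^2/4}(k/n+\sigma+|r-\tilde r|).$$

**Noise.** By Lemma 3, each summand of (5) and its derivative in $r$ are at most
$$Ce^{-(v-t_i)^2+t_i^2/2}\le Ce^{v^2}\le e^{CT}.$$
Apply the inequality $\sup_J\|U_r\|^2\le C\int_J(\|U_r\|^2+\|\partial_rU_r\|^2)\,dr$ to $U_r=S_r-\mathbb ES_r$. It gives $\mathbb E\sup_J\|U_r\|\le e^{CT}/\sqrt n$.

Finally, $\|\mathbb ES_r\|$ evaluated at $r=\widehat r$ is at most $\|\mathbb ES_{\tilde r}\|+2\sup_J\|U_r\|$. The part of the bias proportional to $|r-\tilde r|$ is absorbed by the signal. Therefore
$$\mathbb E|\widehat r-\tilde r|\le e^{CT}/\sqrt n+e^{-T^2/8}(k/n+\sigma).$$
Our choice of $T$ gives $e^{-T^2/8}k/n\le\tau$ and $T\le C\sqrt\ell$. Since $\|\widehat\theta-\theta\|_2\le|\widehat r-\tilde r|+C\chi$, the theorem follows. ∎

## 4 Three response values and a strong signal

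For $m=2$ define
$$r_*^2=\frac{\pi}{a_2\min(a_1,a_2-a_1)}.$$
Replacing $(y,\theta,u)$ by $(a_2-y,-\theta,-u)$ if necessary, we assume $a_1\le a_2-a_1$ whenever $m=2$. Then
$$r_*^2=2\pi D,\qquad D=\frac1{2a_1a_2},\qquad \#\{\alpha:\lambda_\alpha\le t\}=Dt^2+O(t).\tag{7}$$

### 4.1 $\ell_2$ Error Bound

**Theorem 2.** *In model (1), under Assumption 1, if $m=2$ and $r_0>r_*$, then $c\tau\le\mathcal M\le C\tau$.*

### 4.2 Proof of Theorem 2

We choose a window whose transform cancels every pole of $K$.

**Lemma 4.** *For $m=2$ and $\rho>r_*$, there is an entire $F\not\equiv0$ such that $FK$ is entire and*
$$|F(z)|+|F(z)K(z)|\le C\exp\big(\rho^2(\operatorname{Re}z)^2-c(\operatorname{Im}z)^2\big).$$

*Proof.* Let $\Lambda_+$ list the $\lambda_\alpha$ with multiplicity. The nonzero combinations of $a_2$ and $a_2-a_1$ with coefficients in $\mathbb N_0$ have counting function $D't^2+O(t)$, with $D'\le D$. Add points to obtain a sequence $\Lambda_-$ with counting function $Dt^2+O(t)$.

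With $E_2(z)=(1-z)e^{z+z^2/2}$, put
$$U_\pm(z)=\prod_{\lambda\in\Lambda_\pm}E_2(z/\lambda)\Big/\prod_{l\ge1}E_2\big(z/\sqrt{l/D}\big).$$
Let $\Delta_\pm(t)$ be the difference between the counting functions of the two sequences in this quotient. It is $O(t)$ and vanishes near zero. For $|\operatorname{Im}z|\ge1$, integration by parts gives
$$\log U_\pm(z)=z^2\int_0^\infty\frac{\Delta_\pm(t)}{t^3}dt-z^2\int_0^\infty\frac{\Delta_\pm(t)}{t^2(t-z)}dt=\beta_\pm z^2+O\big(|z|\log(2+|z|)\big),$$
with $\beta_\pm$ real.

Let $\gamma=(\rho^2-2\pi D)/2$ and
$$F(z)=e^{(\pi D+\gamma-\beta_+-\beta_-)z^2}\sin(\pi Dz^2)\,U_+(z)U_-(-z).$$
This function is entire of finite order and vanishes on $\mathcal P$. Since $|\sin(\pi Dz^2)|\le e^{\pi D|z|^2}$, for $|\operatorname{Im}z|\ge1$ we have
$$\log|F(z)|\le(2\pi D+\gamma)(\operatorname{Re}z)^2-\gamma(\operatorname{Im}z)^2+O\big(|z|\log(2+|z|)\big).$$
Together with Lemma 1, this proves the claim there. In the strip $|\operatorname{Im}z|\le1$, apply Phragmén–Lindelöf to $e^{-\rho^2z^2}F$ and $e^{-\rho^2z^2}FK$. ∎

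*Proof of Theorem 2.* Choose $J$ and $\rho$ with $r_*<\rho<\min J$. In (5), omit the truncation and use the window with Laplace transform $F(z/r)$. Use the norm of $L^2[-V,V]$, where $V$ is a large constant.

The transform of $\psi_j^r$ is $\pm(z/r)(FK_{3-j})(z/r)$. Inverting along $\operatorname{Re}z=-r^2t/(2\rho^2)$ gives, uniformly in $r\in J$,
$$|w(t)|+|\psi_j^r(t)|+|\partial_r\psi_j^r(t)|\le Ce^{-(1/4+c)t^2}.$$
The summands of (5) and their derivatives thus have bounded second moments. The noise is $O(n^{-1/2})$, and there is no truncation bias.

Apply Lemma 2 with a fixed $T$. We have $|\widehat d_{r,\tilde r}|\le C|r-\tilde r|$. On the frequency interval of that lemma, $|F(i\omega/r)|$ is bounded below outside a set of arbitrarily small measure. Hence $\|H\|_{\rm all}\ge c|r-\tilde r|$ when $\sigma\le1$.

By (4), $|H(v)|\le C|r-\tilde r|e^{-c|v|}$. For large $V$, (6) gives $\|\mathbb ES_r\|\ge c|r-\tilde r|$, while $\mathbb ES_{\tilde r}=0$. The upper bound follows as before. The lower bound is (2). ∎

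**Remarks.** If all response values are multiples of some $b>0$, then $\mathcal P\subset b\mathbb Z$. The function $F(z)=e^{\rho^2z^2/2}\sin(\pi z/b)$ then works for every $\rho>0$ and $m\ge2$. So incommensurable responses are essential in the next section.

## 5 Lower bounds for generic response values

### 5.1 $\ell_2$ Lower Bound

**Assumption 2.** *For each $\kappa>0$ there is $c_\kappa>0$ such that $|\langle\alpha,a\rangle|\ge c_\kappa|\alpha|^{1-m-\kappa}$ for all $\alpha\in\mathbb Z^m\setminus\{0\}$.*

Here $|\cdot|$ is the Euclidean norm. The condition holds for Lebesgue-almost every $a$, by the Borel–Cantelli lemma. It also holds for $a=(1,\sqrt2)$.

**Theorem 3.** *Consider model (1) under Assumptions 1 and 2.*

*(a) If $m=2$ and $r_0<r_*$, then $\mathcal M\ge c\big(\tau+n^{-1/2}e^{c\sqrt\ell}\big)$.*

*(b) If $m\ge3$, then for every $r_0>0$ and $\kappa\in(0,1/2)$ we have $\mathcal M\ge c\big(\tau+n^{-1/2}\exp(c\,\ell^{1/2-\kappa})\big)$, where $c$ may depend on $\kappa$.*

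*Both bounds remain true if the shifts must also satisfy $\|u\|_2^2\le k$.*

**Remarks.** Take responses $\{0,1,\sqrt2\}$, $k=\lfloor n/5\rfloor$, fixed $s$, and $p$ polynomial in $n$. Then $r_*^2=\pi/(2-\sqrt2)$. The minimax risk is of order $\sqrt{\log p/n}$ if $r_0>r_*$. It is $n^{-1/2+\Theta(1/\sqrt{\log n})}$ if $r_0<r_*$.

The hard instances have $\|e^\star\|_2\le1$, the kind of bound that Yang *et al.* [2013] allow in the output space. Theorem 3 makes no claim under their stricter condition $\|u\|_2=O(1)$.

### 5.2 Reduction to moment conditions

Fix $\rho>r_0$, with $\rho<r_*$ if $m=2$. Let $\varphi_\rho$ be the $N(0,\rho^2)$ density. For $f$ in the unit ball of $L^2(\varphi_\rho;\mathbb R^m)$, put
$$b(u)=\int\langle f(\eta),q(\eta+u)\rangle\varphi_\rho(\eta)\,d\eta,\qquad\Psi(z)=\int e^{z\eta}f(\eta)\varphi_\rho(\eta)\,d\eta.$$
Here $u$ is a scalar shift. By Cauchy–Schwarz and $|q(\eta)|\le Ce^{a_1\eta}$,
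$$|\Psi(z)|\le e^{\rho^2(\operatorname{Re}z)^2},\qquad |b(u)|\le Ce^{a_1u}.\tag{8}$$

The main step shows that a moment condition nearly immune to all shifts has almost no content at low frequencies.

**Proposition 1.** *Under Assumption 2, suppose $|b(u)|\le\delta(1+u^2)$ for all real $u$, with $\delta$ sufficiently small. Then $|\Psi(z)|\le Ce^{-T^2}$ on $|z|\le T$, where*
$$T=c\sqrt{\log(1/\delta)}\quad(m=2),\qquad T=(\log(1/\delta))^{1/2-\kappa}\quad(m\ge3).$$

We deduce the theorem by convex duality and a two-point argument, in the spirit of Donoho and Liu [1991].

*Proof of Theorem 3.* Let $X=k/\sqrt n$. By (2), we may assume $X$ is large. All limits below are as $X\to\infty$. Put $\delta=X^{-1/4}$ and take $T$ from Proposition 1. For $0<\Delta\le1$ let
$$g(\eta)=\big(q((1+\Delta)\eta)-q(\eta)\big)/\Delta.$$
Uniformly in $\Delta$, this function is holomorphic and decays exponentially in a strip around $\mathbb R$. Thus $\|g\|\le C$ and $|\widehat g(\omega)|\le Ce^{-c|\omega|}$. Norms here are those of $L^2(\varphi_\rho;\mathbb R^m)$.

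Consider the convex set of functions $\int(q(\cdot+u)-q)\,d\nu(u)$, where $\nu$ is a finitely supported signed measure with $\int(1+u^2)\,d|\nu|\le\|g\|\delta^{-2}$. Its distance from $g$ is
$$\sup_{\|f\|\le1}\Big[\langle f,g\rangle-\|g\|\delta^{-2}\sup_u\frac{|b(u)-b(0)|}{1+u^2}\Big].$$

The bracket is negative unless $|b(u)-b(0)|\le\delta^2(1+u^2)$ for all $u$. In that case, (8) at $u=(2/a_1)\log\delta$ gives $|b(0)|\le C\delta^2\log^2\delta$. So Proposition 1 applies. Parseval's identity, split at $|\omega|=T$, gives $|\langle f,g\rangle|\le Ce^{-c_0T}$ for a constant $c_0>0$.

Consequently, some $\nu$ satisfies
$$\Big\|g-\int(q(\cdot+u)-q)\,d\nu\Big\|\le Ce^{-c_0T},\qquad\int(1+u^2)\,d|\nu|\le C\sqrt X.\tag{9}$$

Choose $\Delta=n^{-1/2}e^{c_0T/2}$. Since $e^T=X^{o(1)}$ and $X\le\sqrt n$, we have $\Delta\sqrt X\to0$. Write $\nu=\nu_+-\nu_-$. Complete $\Delta\nu_\pm$ to probability measures $G_\pm$ by adding mass at zero.

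Compare two hypotheses, both with $\theta$ on the first coordinate axis:

- $\theta_1=r_0$, and the shifts are drawn independently from $G_+$.
- $\theta_1=(1+\Delta)r_0$, and the shifts are drawn independently from $G_-$.

Under either hypothesis,
$$\mathbb E(\|u\|_0+\|u\|_2^2)\le Cn\Delta\sqrt X=o(k).$$
So the constraints on the shifts hold with probability tending to one.

Let $\eta$ be $r_0$ times the first covariate. The conditional probabilities of the responses $a_1,\dots,a_m$ differ between the hypotheses by
$$\Delta\Big[g(\eta)-\int(q(\eta+u)-q(\eta))\,d\nu\Big]+O(\Delta^2\sqrt X\,|\eta|).$$
The difference for $a_0$ is minus their sum. Every response probability is at least $ce^{-C|\eta|}$, because $G_\pm(\{0\})\ge1/2$. Also $e^{C|\eta|}\varphi_{r_0}\le C'\varphi_\rho$.

By (9), $n$ times the chi-square divergence for one observation is at most
$$Cn\big(\Delta e^{-c_0T}+\Delta^2\sqrt X\big)^2\to0.$$
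Le Cam's two-point bound gives $\mathcal M\ge c\Delta$. Combine this with (2). ∎

### 5.3 Proof of Proposition 1

**Lattice points.** For $\kappa>0$, $W\ge1$ and $\bar\alpha\in\mathbb R^m$, there is $\alpha\in\mathbb Z^m$ with
$$|\alpha-\bar\alpha|\le CW^{1+\kappa},\qquad|\langle\alpha-\bar\alpha,a\rangle|\le CW^{1-m}.\tag{10}$$
Indeed, by Assumption 2 the convex body $\{v:|v|\le W,\ |\langle v,a\rangle|\le cW^{1-m-\kappa}\}$ contains no nonzero integer point. Its volume is at least $cW^{-\kappa}$. By Minkowski's second theorem, its last successive minimum is at most $CW^\kappa$. The same bound holds for its covering radius, which gives (10).

**Propagation of smallness.** Let $E=\sum_j\Psi_jK_j$. For $0<\operatorname{Re}z<a_1$, Fubini's theorem gives $E(z)=\int e^{-zu}b(u)\,du$. For $u<0$, our hypothesis and (8) imply
$$|b(u)|\le C(\delta(1+u^2))^{1/4}e^{3a_1u/4}.$$
Hence $|E|\le C\delta^{1/4}$ on $\operatorname{Re}z=a_1/2$.

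For large $R$, put
$$B_R(z)=\prod_{\lambda\in\mathcal P,\ |\lambda|\le5R}\frac{z-\lambda}{10R}.$$
On $|z|\le4R$ we have $|B_R|\le1$. By Lemma 1 and (8), $B_RE$ is holomorphic there and bounded by $e^{CR^2}$. Now (F1) gives
$$|B_R(z)E(z)|\le\delta^ce^{CR^2},\qquad|z|\le2R.\tag{11}$$

**Three responses.** At a zero of $K_1$, (11) controls $\Psi_2$ alone, provided $K_2$ is not too small there. The next lemma finds such a zero beside almost every positive pole. This full count is what makes the threshold sharp.

**Lemma 5.** *Let $m=2$ and $j\in\{1,2\}$, and suppose Assumption 2 holds. For all but $o(R^2)$ poles $\lambda\in(0,R]$, there is a real zero $\mu$ of $K_j$ with*
$$e^{-C\lambda}\le|\mu-\lambda|\le\lambda^{-3},\qquad|K_{3-j}(\mu)|\ge e^{-C\lambda}.$$

*Proof.* We treat $j=1$, since the other case is identical. Translating $\eta$ multiplies $K$ by a fixed exponential, so we may assume $h_1+h_2=1$. Then $\|\alpha\|_1|A_\alpha|$ is a binomial probability.

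Let $\varrho=R^{-1/3}$ and $I=[R-\varrho,R+\varrho]$. It suffices to show that $I$ has $O(R^{0.57})$ exceptional poles. Summing over such intervals then gives $O(R^{4/3+0.57})=o(R^2)$ exceptions. By Assumption 2, poles near $R$ are at least $R^{-2}$ apart.

*Step 1: Most residues are small.* Put $\bar\alpha=Rh/\langle h,a\rangle$. For $|\lambda_\alpha-R|\le1$, Hoeffding's inequality gives
$$|A_\alpha|\le Ce^{-c|\alpha-\bar\alpha|^2/R}.$$
If also $|\alpha-\bar\alpha|\le\sqrt R$, Stirling's formula gives $|A_\alpha|\ge cR^{-3/2}$.

Call a pole in $|z-R|<8\varrho$ *strong* if $|\alpha-\bar\alpha|\le R^{3/4}$, and *weak* otherwise. Weak poles have $|A_\alpha|\le Ce^{-c\sqrt R}$. Strong poles are at least $R^{-3/4-o(1)}$ apart, so there are at most $R^{0.42}$ of them.

Define
$$\Pi(z)=\prod_{\rm strong}(z-\lambda_\alpha),\qquad P(z)=\Pi(z)\Big(K(z)-\sum_{\rm weak}\frac{A_\alpha\alpha}{\lambda_\alpha-z}\Big).$$
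Use (3) with $L=1/R$, noting that $\sum|A_\alpha\alpha|e^{-\lambda_\alpha/R}\le CR$. It shows that $P$ is holomorphic and bounded by $R^C$ on $|z-R|\le7\varrho$.

*Step 2: The direction of $P$ varies little.* Apply (10) with $W=R^{0.4}$ at the two centers $(1\pm\varrho/(2R))\bar\alpha$. We obtain two distinct poles in $I$ whose indices $\alpha,\alpha'$ are within $\sqrt R$ of $\bar\alpha$. Distinct parallel indices give poles at least $a_1$ apart, so $|\det(\alpha,\alpha')|\ge1$.

For each real unit vector $v$, one of $|\langle v,\alpha\rangle|$ and $|\langle v,\alpha'\rangle|$ is therefore at least $c/R$. At a strong pole, $P(\lambda_\alpha)=-\Pi'(\lambda_\alpha)A_\alpha\alpha$. It follows that
$$\max_I|\langle v,P\rangle|\ge\exp(-CR^{0.42}\log R).$$

By (F2), each $\langle v,P\rangle$ has at most $R^{0.43}$ zeros in $I$. So the line spanned by $P(t)$, extended continuously through zeros of $P$, takes each direction at most $R^{0.43}$ times. Its total angular variation on $I$ is at most $\pi R^{0.43}$.

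Using (F2) with distance $R^{-3}$, we also see that all but $R^{0.43}$ poles in $I$ satisfy
$$|P_1(\lambda)|\ge\exp(-R^{0.44}).\tag{12}$$

*Step 3: Few residues point along $P$.* Call a pole $\lambda_\alpha\in I$ satisfying (12) *aligned* if the lines spanned by $P(\lambda_\alpha)$ and $\alpha$ make an angle of at most $R^{-3}$.

If two poles in $I$ are within $R^{-0.9}$ of each other, Assumption 2 makes their indices differ by at least $R^{0.89}$. Both indices are nonnegative and satisfy $\langle\alpha,a\rangle=R+O(1)$. Their directions therefore differ by at least $cR^{-0.11}$.

By Step 2, at most $CR^{0.54}$ gaps between consecutive aligned poles are this short. At most $2\varrho R^{0.9}$ gaps are longer. So there are $O(R^{0.57})$ aligned poles.

*Step 4: Locating the zero.* Take a weak, unaligned pole $\lambda=\lambda_\alpha\in I$ that satisfies (12) and has $\alpha_1\ne0$. The last condition excludes at most one pole. For $|z-\lambda|\le\exp(-R^{0.45})$, Cauchy's estimate and the bound on weak residues give
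$$\Pi(z)K(z)=P(\lambda)+\frac{\Pi(\lambda)A_\alpha\alpha}{\lambda-z}+O\big(R^Ce^{-R^{0.45}}\big).\tag{13}$$

At both real endpoints of this disc, the first coordinate has the sign of $P_1(\lambda)$. It tends to opposite infinities on the two sides of $\lambda$. Since $\Pi$ does not vanish in the disc, $K_1$ has a real zero $\mu$ there.

Taking the determinant of (13) with $\alpha$ cancels the singular term. Since $\lambda$ is unaligned,
$$|\alpha_1\Pi(\mu)K_2(\mu)|\ge cR^{-3}\exp(-R^{0.44}).$$
As $|\Pi(\mu)|\le1$, this gives $|K_2(\mu)|\ge e^{-CR}$.

Finally, $|\Pi(\lambda)A_\alpha|\ge e^{-CR}$, by the separation of the poles and $|A_\alpha|\ge h^\alpha/\|\alpha\|_1$. The first coordinate of (13) at $\mu$ then gives $|\mu-\lambda|\ge e^{-CR}$. ∎

*Proof of Proposition 1 for $m=2$.* Fix a small $\omega>0$, to be chosen below. Define $R$ by $\delta=e^{-C_3R^2}$, with $C_3$ large. Let $\mathcal N$ be the set of zeros of $K_1$ supplied by Lemma 5 that lie in $[2\omega R,R]$. By (7),
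$$\#\mathcal N\le CR^2,\qquad\sum_{\mu\in\mathcal N}\mu^{-2}=2D\log\frac1{2\omega}+o(1).\tag{14}$$

For $\mu\in\mathcal N$, both $|B_R(\mu)|$ and $\prod_{\mu'\in\mathcal N\setminus\{\mu\}}\big(|\mu-\mu'|/(10R)\big)$ are at least $e^{-CR^2}$. To see this, note that each unit interval in $[-5R,5R]$ contains $O(R)$ points of $\mathcal P$. The factors at distance less than one contribute at least $e^{-CR\log R}$, by separation and Lemma 5. The others contribute at least
$$\prod_{1\le l\le10R}\big(l/(10R)\big)^{CR}\ge e^{-CR^2}.$$

Since $E(\mu)=\Psi_2(\mu)K_2(\mu)$, (11) gives $|\Psi_2(\mu)|\le\delta^ce^{CR^2}$. For large $C_3$, the Lagrange polynomial interpolating $\Psi_2$ on $\mathcal N$ is therefore at most $e^{-R^2}$ on $|z|\le2R$. Subtract it from $\Psi_2$. The resulting function $Y$ vanishes on $\mathcal N$ and satisfies
$$|Y(z)|\le2e^{\rho^2(\operatorname{Re}z)^2},\qquad|z|\le2R.$$

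We now use a finite version of the classical Carlson–Fuchs uniqueness argument [Boas, 1954]. Related zero counts underlie the Fourier uniqueness results of Kulikov *et al.* [2023]. On the half-disc $\operatorname{Re}\zeta\ge0$, $|\zeta|\le4R^2$, put
$$\Phi(\zeta)=Y(\sqrt\zeta)\exp\Big(\frac{\rho^2}\pi\zeta\log\frac\zeta{R^2}-C_4\zeta\Big)\prod_{\mu\in\mathcal N}\frac{\mu^2+\zeta}{\mu^2-\zeta}.$$
This function is holomorphic inside and continuous up to the boundary. On the imaginary axis, $|\Phi|\le2$, because $(\operatorname{Re}\sqrt\zeta)^2=|\zeta|/2$ and $\operatorname{Re}(\zeta\log(\zeta/R^2))=-\pi|\zeta|/2$.

On the arc $\zeta=4R^2e^{i\phi}$, each factor in the product has modulus at most $\exp(C\operatorname{Re}\zeta/R^2)$. Also
$$\frac{1+\cos\phi}2+\frac{(\log4)\cos\phi-\phi\sin\phi}\pi\le C\cos\phi.$$
Thus $|\Phi|\le2$ on the arc for a constant $C_4$ independent of $\omega$. By the maximum principle, $|\Phi|\le2$ throughout.

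For $t\in[\omega R,2\omega R]$, use $(\mu^2-t^2)/(\mu^2+t^2)\le e^{-2t^2/\mu^2}$ and (14). We get
$$\log\frac{|Y(t)|}2\le t^2\Big[\Big(\frac{2\rho^2}\pi-4D\Big)\log\frac1\omega+C+o(1)\Big],$$
with $C$ independent of $\omega$. Since $\rho^2<2\pi D$, a small fixed $\omega$ makes the bracket as negative as we wish.

We also have $|Y|\le2e^{16\rho^2\omega^2R^2}$ on $|z|\le4\omega R$. For small enough $\omega$, (F1) therefore gives $|Y|\le2e^{-\omega^2R^2}$ on $|z|\le\omega R$. This proves the claim for $\Psi_2$, with $T=\omega R$. The zeros of $K_2$ give the claim for $\Psi_1$. ∎

**Four or more responses.** The poles are now dense enough that their residues alone suffice.

*Proof of Proposition 1 for $m\ge3$.* Suppose $|\Psi(z_0)|\ge e^{-T^2}$ for some $|z_0|\le T$. Let $j$ index the coordinate of $\Psi(z_0)$ of largest modulus. With $\mathbf e_l$ the coordinate vectors and $\mathbf 1$ their sum, put
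$$v_l=\mathbf e_j+\frac{\mathbf e_l+\mathbf 1}{2m+2},\qquad l=1,\dots,m.$$
These vectors have positive entries, form a basis, and satisfy $|v_l^\top\Psi(z_0)|\ge|\Psi_j(z_0)|/2$.

For a small constant $\gamma>0$, the entire functions
$$\Phi_l=(v_l^\top\Psi)^2-\gamma^2\sum_{i=1}^m\Psi_i^2$$
therefore satisfy $|\Phi_l(z_0)|\ge ce^{-2T^2}$. Since $\Psi$ is real on $\mathbb R$, at least one $\Phi_l$ is nonnegative at each real point.

Put $R=T^{(2+\kappa)/m}\le T$. By (8) and (F2), these functions have $O(T^2)$ zeros in $|z|\le2T$. There is thus an interval $I\subset[R/2,R]$ of length $cR/T^2$ whose distance from all these zeros is at least $cR/T^2$. By (F2) again, some $\Phi_l$ is at least $e^{-CT^2\log T}$ throughout $I$. In particular,
$$|v_l^\top\Psi|\ge\max\big(\gamma|\Psi|,\ e^{-CT^2\log T}\big)\quad\text{on }I.$$

Let $\bar\alpha$ be the multiple of $v_l$ for which $\langle\bar\alpha,a\rangle$ is the midpoint of $I$. Apply (10) with a sufficiently small exponent $\kappa'$ and $W=R^{1-\kappa'}$. Since $R^m=T^{2+\kappa}$, we have $W^{1-m}=o(R/T^2)$. We obtain $\alpha=\bar\alpha+o(R)$, with positive entries, such that $\lambda_\alpha\in I$. Hence
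$$|\alpha^\top\Psi(\lambda_\alpha)|\ge e^{-CT^2\log T}.$$

The value of $B_RE$ at $\lambda_\alpha$ is $-B_R'(\lambda_\alpha)A_\alpha\,\alpha^\top\Psi(\lambda_\alpha)$. The product $B_R'(\lambda_\alpha)$ has $O(R^m)$ factors, each of modulus at least $R^{-C}$ by Assumption 2. Also $|A_\alpha|\ge e^{-CR}$. So (11) forces
$$\log(1/\delta)\le CT^{2+\kappa}\log T.$$
For small $\delta$, this contradicts $\log(1/\delta)\ge T^{2+4\kappa}$. ∎

## 6 Conclusion

We have studied non-binary GLMs with finitely many responses, standard Gaussian covariates, and a signal strength bounded above and away from zero. A fifth of the natural parameters can be shifted by arbitrary fixed amounts at an additive cost of $n^{-1/2+O(1/\sqrt{\log n})}$. This cost cannot be improved over the whole class, apart from the constant in the exponent. For three generic response values, it appears when the signal strength falls below $r_*$ and disappears above $r_*$.

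Three questions remain open: the rate at $r_0=r_*$, the constant in the exponent, and whether $\kappa$ can be taken to be zero for four or more responses.
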